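# How Hard Is It to Be Optimally Inferable? Sparse Strategies and Approximability in Repeated Bimatrix Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An autonomous agent that commits to a mixed strategy is often known to others only through its past actions. We study how to optimize such a commitment in a bimatrix game with $m$ leader actions, $n$ follower actions, and up to $K$ observations. The leader's utilities lie in $[0,1]$, and the follower is fully rational, with a fixed tie-breaking order, or uses the maximum entropy response. We prove that every such game has an $\epsilon$-optimal strategy that mixes $O(n^{20}/\epsilon^{9})$ actions, regardless of $m$, $K$, and the follower's utilities. This yields a randomized polynomial-time approximation scheme for every fixed $n$, even with $K$ written in binary. Conversely, when $n$ and $K$ are both unrestricted, it is NP-hard to distinguish an optimal return of at least $1-\epsilon$ from one of at most $\epsilon$. For fully rational followers we also bound the exponent of the running time. Under Gap-ETH, at accuracy $1/20$, the best exponent is $\Theta(K^2)$ for fixed $K$ and $n^{\Theta(1)}$ for fixed $n$.

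## I. Introduction

The software of an autonomous car fixes how often the car yields, but a pedestrian cannot read that software. The pedestrian watches the car, forms an estimate, and reacts to the estimate. The designer must therefore choose a strategy that performs well when it is seen only through samples.

Karabag, Smith, Mehr, Fridovich-Keil, and Topcu [1] formalize this task as a repeated Stackelberg game. The *leader* draws its actions independently from one mixed strategy, and the *follower* responds to their empirical distribution. They bound the *inferability gap*, the loss of a strategy relative to full information, in terms of the strategy's stochasticity. They then search locally for good strategies with stochasticity as a regularizer. Two questions remain. How much randomization does a near-optimal strategy need? Can such a strategy be found efficiently?

Under full information, linear programming answers both questions [2], and a vertex solution mixes at most $n$ actions. Under inference, the objective is a nonconvex polynomial of degree $K+1$ in $m$ variables. It depends on the whole distribution of the follower's observed utilities. An action of probability $1/K$ can decide the response, and so can a shift of order $1/\sqrt K$ in a frequent action.

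Our main result is that the number of actions needed is nevertheless bounded by a polynomial in $n$ and $1/\epsilon$ alone. The bound requires no margin, genericity, or boundedness assumption on the follower's utilities. It gives an approximation scheme whenever the follower has a fixed number of options, however rich the leader's action set and however long the horizon.

As a converse, we show that for unrestricted $n$ and $K$ no nontrivial constant additive approximation is possible unless P = NP. The hard games have full information value $1$. It is thus also NP-hard to tell whether inference costs the leader almost nothing or almost everything. Further converse results show that, under standard hypotheses, the exponent of an approximation scheme must grow with $K$, with $n$, and with $1/\epsilon$.

*Related work:* Besides [1], the closest work is by Muthukumar and Sahai [5]. They describe exact optimization against a follower with finitely many samples as NP-hard and note that the existence of a polynomial-time approximation scheme was unclear. Their guarantees vanish as the number of samples grows, with constants that depend on the geometry of the game. Theorems 2 and 3 below answer the approximation question at a prescribed number of samples. An et al. [3] study limited surveillance in security games, and Blum, Haghtalab, and Procaccia [4] show that ignoring it is nearly optimal in the zero-sum case. Robust Stackelberg equilibria, in which the follower's errors are adversarial, admit a quasi-polynomial approximation scheme [6]. Theorem 3 rules out such a scheme for sampling errors unless NP has quasi-polynomial algorithms.

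Classical sparsification samples from the strategy [7], [8]. In our setting sampling gives a support of size $O(K^2/\epsilon)$. This bound and the resulting scheme for fixed $K$ are essentially known from polynomial optimization on the simplex [9] and finite exchangeability [10]. Our contributions are the bound that is free of $K$, its algorithmic use, and the converse results.

Our proof separates rare summands from a central part whose moments are matched. This idea comes from Kolmogorov's uniform limit theorems [11], including their polyhedral versions [12]. Those results approximate a sum by an infinitely divisible law, whereas we need a convolution power of a distribution on few of the original actions. Moment matching also underlies the sparse covers of [13]. Our reductions use the birthday idea of [14], the clause sampling of [15], and the weight shifting of [16].

## II. Notation and Preliminaries on Stackelberg Games

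Bold letters denote random variables, $[m]=\{1,\dots,m\}$, and $\Delta^m$ is the probability simplex. For $T\subseteq[m]$ we write $x(T)=\sum_{i\in T}x_i$. The letter $C$ denotes absolute constants that may change between occurrences.

### A. Static Bimatrix Stackelberg Games

The leader and the follower have utility matrices $A\in[0,1]^{m\times n}$ and $B\in\mathbb R^{m\times n}$, where $n\ge2$. Row $i$ of $B$ is denoted by $B_i$. The Stackelberg return $SR(x)$ is the leader's expected utility when the follower knows $x\in\Delta^m$ and responds to it.

There are $d=\binom n2$ pairs $p=(j,l)$ of follower actions with $j<l$. We set $c_p(i)=B_{ij}-B_{il}$ and $c(i)=(c_p(i))_p\in\mathbb R^d$.

### B. Results Used from the Literature

**Fact 1** (Esseen [17]). If $\mathbf X_1,\mathbf X_2,\dots$ are i.i.d. real random variables and $h>0$, then

$$\sup_a\Pr\Big(a\le\sum_{t=1}^k\mathbf X_t\le a+h\Big)\le\frac{Ch}{\sqrt{k\,\mathbb E\min\{(\mathbf X_1-\mathbf X_2)^2,h^2\}}}.$$

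**Fact 2** (Uniform convergence [18]). Suppose that a class of $[0,1]$-valued functions takes at most $H$ distinct vectors of values on any $Q$ points. With probability at least $1-\delta$ over $Q$ i.i.d. points, all empirical means are within $C\sqrt{\log(2H/\delta)/Q}$ of their expectations.

**Fact 3** ([19], [20]). For every $\delta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs with independence number at least $m^{1-\delta}$ from those with independence number at most $m^\delta$.

**Fact 4** ($K$-SUM [21]). Given $K$ lists of integers, deciding whether one integer can be chosen from each list so that the sum is zero is W[1]-hard with parameter $K$.

**Hypothesis** (Randomized Gap-ETH; see [15]). There are constants $\delta_0,\gamma_0,D_0>0$ for which no randomized algorithm solves the following problem in time $O(2^{\delta_0V})$. Given a 3-CNF formula with $V$ variables and $M\le D_0V$ clauses, distinguish the case that it is satisfiable from the case that every assignment satisfies fewer than $(1-\gamma_0)M$ clauses.

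## III. Problem Formulation: Optimal Commitment With Inference

### A. Followers That Infer

The leader plays $\mathbf i_1,\mathbf i_2,\dots$ independently from $x$. After $k$ observations, the follower's *score vector* is $\mathbf S_k=\sum_{t\le k}B_{\mathbf i_t}$. Let $\rho(v)$ be the smallest index that maximizes $v_j$. The follower plays $\rho(\mathbf S_k+\boldsymbol\xi_k)$. The *offset* $\boldsymbol\xi_k\in\mathbb R^n$ is independent of the leader's actions, and its law does not depend on $x$.

This form covers the three bimatrix followers of [1].

1. *Fully rational:* $\boldsymbol\xi_k=0$.
2. *Maximum entropy with rationality $\lambda>0$:* the follower plays $j$ with probability proportional to $\exp(\lambda(\mathbf S_k)_j/k)$. Equivalently, $\boldsymbol\xi_k$ is $k/\lambda$ times a vector of independent standard Gumbel variables.
3. *Classifying among full-support types $x^1,\dots,x^n$:* take $\boldsymbol\xi_k=0$ and $B_{ij}=\log x^j_i$. Column $j$ of $A$ holds the leader's utilities under the response to type $j$. Here $n$ counts types.

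### B. The Leader's Problem

The return under inference after $k$ observations is

$$IR_k(x)=\mathbb E\big[A_{\mathbf i_{k+1},\,\rho(\mathbf S_k+\boldsymbol\xi_k)}\big]=\mathbb E\big[(A^\top x)_{\rho(\mathbf S_k+\boldsymbol\xi_k)}\big].$$

This is $IR_{k+1}$ in the indexing of [1]. Define

$$J(x)=\mathbb E\,IR_{\mathbf k}(x),\qquad OPT=\max_{x\in\Delta^m}J(x),$$

where $\mathbf k$ is either uniform on $[K]$, as in [1], or equal to $K$, as in [5]. **All results hold for both choices.**

A strategy is *$\epsilon$-optimal* if $J(x)\ge OPT-\epsilon$. Throughout, $\epsilon\in(0,1/2)$. In computational statements the data are rational, and $L$ is the input length with $K$ in binary.

We use two elementary bounds. First, $\Pr(\mathbf k<aK)\le a$ for $a>0$. Second, by coupling the draws, moving probability mass $a$ changes $J$ by at most $(K+1)a$.

**Table I: Overview of the results**

| Setting | Achievability | Converse (fully rational follower) |
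|---|---|---|
| Support size | $O(\min\{K^2/\epsilon,\ n^{20}/\epsilon^9\})$ (Thm. 1) | $\Omega(K^2)$ with $n=10K^2+1$ (Prop. 1) |
| Unrestricted $n$ and $K$ | none | $1-\epsilon$ versus $\epsilon$ is NP-hard (Thm. 3) |
| Fixed $K$, $\epsilon=1/20$ | exponent $O(K^2)$ (Thm. 2) | $\Omega(K^2)$ under Gap-ETH (Thm. 4) |
| Fixed $n$, $\epsilon=1/20$ | exponent $O(n^{20})$ (Thm. 2) | $\Omega(\sqrt n)$ under Gap-ETH (Thm. 4) |
| $n=3$ | exponent $O(\epsilon^{-9})$ (Thm. 2) | no deterministic $f(\epsilon)L^{O(1)}$ scheme unless FPT = W[1] (Prop. 2) |

### C. An Example Where Inference Calls for More Randomness

A delivery robot chooses one of $m=10K^2$ routes. A fully rational thief either stays home, with utility $3/(2K)$, or waits on one route. A waiting thief has utility $1$ if the robot takes that route and $0$ otherwise. The robot's utility is $1$ if the thief stays home and $0$ otherwise.

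Under full information, mixing uniformly over $K$ routes is optimal. Under inference, a single repeated route attracts the thief. The following lemma quantifies this effect. The proofs of all lemmas are in the appendix.

**Lemma 1.** *Declare some unordered pairs of distinct actions compatible. Suppose that every pairwise compatible set has at most $r$ elements. For any $x$, the probability $\pi_k$ that $k$ independent draws are distinct and pairwise compatible satisfies*

$$\pi_k\le e^{-k(k-1)/(2r)},\qquad\sum_{k\ge2}\pi_k\le\sqrt{\pi r/2}.$$

**Proposition 1.** *For $K\ge20$, every $1/10$-optimal strategy in this game mixes more than $K^2/100$ routes.*

*Proof.* Staying home has score $3k/(2K)<2$, so it is chosen only if the observed routes are distinct. It is chosen if they are distinct and $k>2K/3$. The uniform strategy on all routes therefore has

$$J\ge\tfrac13\big(1-K^2/(2m)\big)>0.31.$$

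On a support of size at most $K^2/100$, Lemma 1 bounds the average return by $1/K+\sqrt{\pi/200}<0.18$ and the terminal return by $e^{-25}$. ∎

## IV. Approximation Bounds Under Inference

**Summary of the technical results:** Section IV-A shows that sparse strategies suffice, and Section IV-B finds them. Sections IV-C to IV-E give the converse results, none of which depends on tie-breaking.

### A. Achievability Bound for Sparse Strategies

**Theorem 1.** *For every game, every $K$, and every follower of Section III-A, there is an $\epsilon$-optimal strategy supported on at most*

$$s=\min\big\{\lceil K^2/\epsilon\rceil,\ \lceil Cn^{20}/\epsilon^9\rceil\big\}$$

*actions.*

The proof splits the actions by how extreme their follower utilities are, at thresholds set by quantiles of $x$. The extreme actions are rare enough to be resampled with few collisions. The actions at or beyond the thresholds are frequent enough to keep each score difference away from its decision boundary. This second effect replaces a margin assumption and lets us alter the remaining actions while preserving only a few moments.

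**Lemma 2.** *For every $x\in\Delta^m$ and $\tau\in(0,1/2)$, there are a set $T\subseteq[m]$ with $x(T)\le2d\tau$ and a strategy $x'$ such that:*

1. *$x'$ agrees with $x$ on $T$ and uses at most $n+\binom{n+7}{7}$ actions outside $T$;*
2. *$A^\top x'=A^\top x$;*
3. *for an absolute constant $C_0$ and all $k\ge1$,*

$$|IR_k(x)-IR_k(x')|\le C_0\Big(\frac{d^4}{k\tau}\Big)^{1/3}.$$

**Lemma 3.** *Let $x\in\Delta^m$, $T\subseteq[m]$, and $N\ge1$. Draw $N$ actions independently from $x$ conditioned on $T$. Form $\mathbf x''$ from $x$ by removing its mass on $T$ and placing mass $x(T)/N$ on each draw. (If $x(T)=0$, let $\mathbf x''=x$.) Then*

$$\mathbb EJ(\mathbf x'')\ge J(x)-\frac{K^2x(T)^2}{N}.$$

*Proof of Theorem 1.* Let $x$ be optimal. The first bound follows from Lemma 3 with $T=[m]$.

For the second bound, put

$$\ell=(3C_0/\epsilon)^3d^4,\qquad\tau=\frac{3\ell}{\epsilon K}.$$

If $\tau<1/2$, take $T$ and $x'$ from Lemma 2. The returns of $x$ and $x'$ then differ by at most $\epsilon/3$ for every $k\ge\epsilon K/3$. Smaller values of $\mathbf k$ have probability at most $\epsilon/3$. If $\tau\ge1/2$, take $T=[m]$ and $x'=x$. In both cases,

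$$J(x')\ge OPT-2\epsilon/3,\qquad Kx'(T)\le2d\tau K=6d\ell/\epsilon.$$

Apply Lemma 3 to $x'$ with $N=\lceil108d^2\ell^2/\epsilon^3\rceil$. Some realization loses at most a further $\epsilon/3$. Its support has size at most $N+n+\binom{n+7}7=O(n^{20}/\epsilon^9)$. ∎

**Remark 1.** The bound $O(n^{20}/\epsilon^9)$ also holds if a fully rational follower breaks ties for or against the leader. Order the follower's actions by $A^\top x$, and freeze this order during the proof. Lemma 2 preserves $A^\top x$. Resampling changes it by at most $\sqrt{n/N}=O(\epsilon)$ in expected maximum norm. Restoring the tie-breaking rule costs at most twice this amount.

### B. Achievability Bound for Computation

**Theorem 2.** *Let $s$ be as in Theorem 1. An $\epsilon$-optimal strategy, together with an estimate of $OPT$ within $\epsilon$, can be computed:*

1. *deterministically in time $(mKs/\epsilon)^{O(s)}L^{O(1)}$, for each of the three follower types;*
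2. *with probability at least $0.9$ in expected time $(mns\log(2K)/\epsilon)^{O(s)}L^{O(1)}$, for fully rational and maximum entropy followers.*

*For fixed $\epsilon$, the first bound is polynomial in $L$ when $K$ is fixed, and the second is polynomial in $L$ when $n$ is fixed.*

The first algorithm searches a grid. The second cannot afford a grid of spacing $1/\sqrt K$. It instead guesses the fluctuations of the scores coarsely and then optimizes their mean exactly.

Fix $\gamma\in(0,1)$ and $\Lambda\ge1$. A *reference* consists of a set $I$ of at most $s$ actions, an action $i_0\in I$, a set $F\subseteq I\setminus\{i_0\}$, and a strategy $z$ on $I$. We require that:

- $z_{i_0}\ge1/s$;
- for $i\in F$, $z_i=(\Lambda/K)(1+\gamma)^a$ for some integer $a\ge0$;
- every other $z_i$ is a multiple of $\epsilon/(sK)$ and is less than $\Lambda/K$.

The *cell* $X(z)$ of the reference consists of the strategies $x$ with $z_i\le x_i\le(1+\gamma)z_i$ on $F$ and $x_i=z_i$ outside $F\cup\{i_0\}$. Let $\mathbf S^z_k$ be the score vector under $z$, and define

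$$J_z(x)=\mathbb E\Big[(A^\top z)_{\rho\left(\mathbf S^z_{\mathbf k}+\boldsymbol\xi_{\mathbf k}+\mathbf kB^\top(x-z)\right)}\Big].$$

The distribution in this expectation does not depend on $x$.

**Lemma 4.** *For every reference and every $x\in X(z)$,*

$$|J(x)-J_z(x)|\le\epsilon+Cd\sqrt s\,\big(\gamma^{1/3}+(\epsilon\Lambda)^{-1/2}\big).$$

*Proof of Theorem 2.* It suffices to obtain error $O(\epsilon)$, since rescaling $\epsilon$ changes $s$ by a constant factor.

*Statement 1.* Let $M=\lceil s(K+1)/\epsilon\rceil$. Enumerate the strategies on at most $s$ actions whose probabilities are multiples of $1/M$. Rounding the strategy of Theorem 1 to this grid moves mass at most $s/M$, so some candidate is $2\epsilon$-optimal.

There are at most $(m(M+1))^s$ candidates. Evaluate each one within $\epsilon$ by summing over at most $(K+1)^s$ vectors of action counts, and return the best. For a classifying follower, the likelihoods are rational numbers of polynomial length in $K$ and $L$, so they can be compared exactly.

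*Statement 2.* Choose integers $1/\gamma$ and $\Lambda$, polynomial in $ns/\epsilon$, that make the error in Lemma 4 at most $2\epsilon$. Put $W=mns\log(2K)/\epsilon$. There are $W^{O(s)}$ references.

Some cell contains a $3\epsilon$-optimal strategy. To see this, take $x$ from Theorem 1. Let $i_0$ be its most likely action, and let $F$ contain the other actions of probability at least $\Lambda/K$. Round the remaining probabilities down to multiples of $\epsilon/(sK)$ and give the excess to $i_0$. This costs at most $2\epsilon$. Rounding the probabilities on $F$ down to the geometric grid, again in favor of $i_0$, gives a reference whose cell contains this strategy.

For each reference, draw $Q$ independent scenarios $(\mathbf k,\mathbf S^z_{\mathbf k},\boldsymbol\xi_{\mathbf k})$. The action counts require at most $s$ binomial variates. Each takes expected time polynomial in $\log K$ and the bit length of $z$ [22].

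For a maximum entropy follower, replace each Gumbel variable by a rational approximation that has error at most $\epsilon/d$ except with probability $\epsilon/n$. A difference of two independent Gumbel variables has density at most $1/4$. The replacement therefore changes $J_z(x)$ by $O(\epsilon)$ for every $x$.

Given the scenarios, all $Q$ responses are determined by the signs of $Qd$ affine functions of $x\in\mathbb R^I$. These functions have at most $(2Qd+1)^s$ sign patterns, counting zero as a sign. By Fact 2 and a union bound, $Q=W^{O(1)}$ scenarios suffice for the following event to have probability at least $0.9$: for all references and all $x$, the empirical mean is within $O(\epsilon)$ of $J_z(x)$.

The empirical mean is constant on each sign pattern. List the patterns realized in $X(z)$ by adding one affine function at a time and testing each extension with a linear program. This gives a rational representative of every pattern in time $W^{O(s)}L^{O(1)}$.

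Return the representative with the largest empirical mean over all cells, together with that mean. By Lemma 4, both outputs have error $O(\epsilon)$. ∎

### C. Converse Bound for Unrestricted Games

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. For a fully rational follower, it is NP-hard to distinguish $OPT\ge1-\epsilon$ from $OPT\le\epsilon$. This holds even if $A$ is binary, $B\in[0,1]^{m\times n}$, $K\le m$, and $\max_xSR(x)=1$. The same distinction is NP-hard for a maximum entropy follower with $\lambda=K^2$.*

*Proof.* Let $t=\lceil4/\epsilon\rceil$ and $\delta=1/(6t)$. Take a graph from Fact 3 with $m$ large, let $\alpha$ be its independence number, and set $K=\lceil m^{1/3}\rceil$.

The leader's actions are the vertices. The follower has a *safe* action with constant utility $(t-\frac12)/K$. It also has one action for each nonempty clique $U$ with at most $t$ vertices, with utility $\mathbf 1\{i\in U\}$. The leader receives $1$ if the follower plays safe and $0$ otherwise.

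Since $n\le(m+1)^t$, the game has polynomial size. Under the uniform strategy, each clique has expected utility at most $t/m<(t-\frac12)/K$. Hence $\max_xSR(x)=1$.

**Case $\alpha\ge m^{1-\delta}$.** Let $x$ be uniform on a largest independent set. The observations are distinct with probability at least $1-K^2/\alpha=1-o(1)$. On this event every clique has score at most $1$. For $k\ge2K/t$, the safe score is at least $2-1/t\ge3/2$. Therefore $OPT\ge1-2/t-o(1)\ge1-\epsilon$.

**Case $\alpha\le m^\delta$.** Consider any sequence of $k\ge(\alpha+t)^t$ observations. Color a pair of positions red if its vertices are equal or adjacent, and blue otherwise. No $\alpha+1$ positions are pairwise blue. The Ramsey bound $R(t,\alpha+1)\le\binom{t+\alpha-1}{t-1}\le k$ gives $t$ pairwise red positions.

Their vertices form a clique with score at least $t$, whereas the safe score is at most $t-\frac12$. Thus $IR_k(x)=0$ for every $x$. Since $(\alpha+t)^t=O(m^{1/6})=o(K)$, we obtain $OPT=o(1)$.

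In both cases the decisive score difference is at least $1/2$. A maximum entropy follower with $\lambda=K^2$ contradicts it with probability at most $ne^{-K/2}=o(1)$. This proves the last statement. ∎

Proposition 2 of [1] shows that $\max_xSR(x)-OPT$ is bounded above by a small number in almost cooperative and almost competitive games. By Theorem 3, these sufficient conditions cannot be completed to an efficiently testable characterization unless P = NP.

Since $K\le m$, the return of a given strategy can be estimated by simulation. Finding a strategy with any fixed additive guarantee below $1$ is therefore also intractable unless NP $\subseteq$ BPP.

### D. Converse Bound for the Dependence on the Horizon and the Follower's Actions

**Theorem 4.** *Assume Gap-ETH. There is $c>0$ such that the following holds for every sufficiently large fixed $K$. No randomized algorithm approximates $OPT$ within $1/20$ in time $O(L^{cK^2})$ on games with a fully rational follower and $n\le200K^4$.*

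Together with Theorem 2, this shows that the best exponent at this accuracy is $\Theta(K^2)$ for fixed $K$. For fixed $n$, it lies between $\Omega(\sqrt n)$ and $O(n^{20})$.

*Proof.* Set $q=10K^2$, $r=\lfloor K^2/400\rfloor$, and $\beta=\ln(2/\gamma_0)$. Take $K\ge300$ large enough that $r\ge\beta$.

**Step 1: The leader's actions.** Given a formula, form $q$ groups of clauses. Put each clause in each group independently with probability $\beta/r$. A clause is missed by $r$ given groups with probability at most $\gamma_0/2$. Since $q$ and $r$ are fixed, the following hold with probability tending to $1$ as $M\to\infty$:

- every group has at most $2\beta M/r$ clauses;
- any $r$ groups cover at least $(1-\gamma_0)M$ clauses.

Assume that both hold. Each group then involves at most $v=\lceil6\beta M/r\rceil$ variables.

A leader action is a pair $(a,\sigma)$, where $\sigma$ assigns the variables of group $a$ and satisfies its clauses. If some group has no such assignment, reject the formula. Two actions are *compatible* if they belong to different groups and agree on their shared variables.

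A satisfiable formula gives $q$ pairwise compatible actions. In the negative case of Gap-ETH there are no $r$ pairwise compatible actions, because their union would satisfy $(1-\gamma_0)M$ clauses.

**Step 2: The follower's actions.** Put $\kappa=2^{-v-1}$. For $a\ne b$, read the values of $\sigma$ on the variables shared by groups $a$ and $b$, in index order, as a binary integer. Let $f_{ab}(\sigma)\in[0,1/2)$ be $\kappa$ times this integer. Actions $(a,\sigma)$ and $(b,\sigma')$ are compatible if $f_{ab}(\sigma)=f_{ba}(\sigma')$. Otherwise these two numbers differ by at least $\kappa$.

After $k$ observations, let $N_a$ count those in group $a$, and let $F_{ab}$ be the sum of $f_{ab}$ over them. The follower has the following actions for $a\ne b$.

| Action | Score |
|---|---|
| approve $\{a,b\}$ | $N_a+N_b$ |
| repeat $\{a,b\}$ | $2(N_a+N_b)-8k/(3K)$ |
| check $(a,b)$ | $N_a+N_b+F_{ab}-F_{ba}-\kappa k/(2K)$ |

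Each score is a sum over observations, so the table defines a matrix $B$. It has $n=2q(q-1)\le200K^4$ columns. The leader receives $1$ if the follower approves and $0$ otherwise.

**Step 3: The follower's response.** Let $3\le k\le K$, and let $H=\max_{a\ne b}(N_a+N_b)$ be the best approval score.

- If a group appears twice, then $H\ge3$. Some repeat action scores at least $2H-8/3>H$.
- If the groups are distinct but two observations are incompatible, then $H=2$. Some check action scores at least $2+\kappa/2$.
- If the observations are pairwise compatible and $k>3K/4$, then $H=2$ and all repeat actions score less than $2$. A check action scores $2-\kappa k/(2K)$ if both of its groups appear, and less than $3/2$ otherwise.

Thus approval requires pairwise compatibility, and pairwise compatibility suffices when $k>3K/4$.

**Step 4: The gap.** For a satisfiable formula, the uniform strategy on $q$ compatible actions gives

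$$OPT\ge\tfrac14\big(1-K^2/(2q)\big)>0.23.$$

In the negative case, Lemma 1 bounds the average return by $(2+\sqrt{\pi r/2})/K<0.07$ and the terminal return by $e^{-100}$. An estimate within $1/20$ separates the two cases.

For fixed $K$, the game is constructed in time $2^v\operatorname{poly}(V)$, and $v\le3000\beta D_0V/K^2+1$. An algorithm with running time $O(L^{cK^2})$ would therefore solve the gap problem in time

$$\big(2^{3000\beta D_0V/K^2}+2^{3000c\beta D_0V}\big)\operatorname{poly}(V).$$

For $c<\delta_0/(3000\beta D_0)$ and large $K$, this contradicts Gap-ETH. ∎

### E. Converse Bound for the Dependence on the Accuracy

**Proposition 2.** *Unless FPT = W[1], no deterministic algorithm approximates $OPT$ within $\epsilon$ in time $f(\epsilon)L^{O(1)}$ for a computable $f$. This holds even for a fully rational follower with three actions.*

*Proof.* Take $K\ge2$ lists as in Fact 4. Let $Z=K+1$, and let the integer $M$ exceed $K$ times the largest absolute value in the lists. Each entry $a$ of list $l$ becomes a leader action of weight

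$$w=a+MZ^l\quad\text{if }l<K,\qquad w=a-M\sum_{h=1}^{K-1}Z^h\quad\text{if }l=K.$$

Consider $1\le k\le K$ observations, of which $N_l$ come from list $l$. Their weights sum to zero exactly when their entries sum to zero and $\sum_{l<K}(N_l-N_K)Z^l=0$. Since $|N_l-N_K|<Z$, the last condition forces all $N_l$ to be equal, and hence equal to $1$.

Give the follower the utilities $(1,\,2Kw,\,-2Kw)$. It plays its first action exactly when the observed weights sum to zero. Give the leader utility $1$ for this action and $0$ otherwise.

If the lists have no solution, then $OPT=0$. Otherwise, the uniform strategy on a solution gives $OPT\ge K^{-K-1}$. Accuracy $\epsilon=K^{-K-1}/3$ decides the instance. ∎

## V. Conclusions

In a static bimatrix game with inference, a near-optimal leader needs a number of actions that is polynomial in $\min\{n,K\}$ and $1/\epsilon$. Against fully rational and maximum entropy followers, fixing either $n$ or $K$ gives a polynomial-time approximation scheme, randomized in the first case. Fixing neither makes the problem inapproximable unless P = NP.

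The schemes establish tractability and are not practical as stated. The quadratic dependence on $K$ is tight at constant accuracy, unconditionally for the support and under Gap-ETH for the exponent. The exact power of $n$ remains open. For the support it lies between $1$ and $20$. The dynamic games of [1] are not covered here.

## Appendix: Proofs of the Technical Results

*Proof of Lemma 1.* We have $\pi_k=k!\sum_U\prod_{i\in U}x_i$, where $U$ ranges over the pairwise compatible sets of size $k$. If two actions in the support are incompatible, no monomial contains both. Then $\pi_k$ is affine in a transfer of mass between them, so one of them can be removed without decreasing $\pi_k$.

We may therefore assume that the support has size $h\le r$. If $k>h$, then $\pi_k=0$. Otherwise, Maclaurin's inequality gives

$$\pi_k\le\prod_{a=0}^{k-1}(1-a/h)\le e^{-k(k-1)/(2r)}.$$

Finally, $\sum_{k\ge2}e^{-(k-1)^2/(2r)}\le\int_0^\infty e^{-u^2/(2r)}\,du=\sqrt{\pi r/2}$. ∎

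*Proof of Lemma 2.* We construct $x'$, show that the score differences are spread out, smooth the response, and exchange the observations one at a time.

**Step 1: Construction.** For each pair $p$, define

$$\alpha_p=\min\{a:x(c_p\le a)\ge\tau\},\qquad\beta_p=\max\{b:x(c_p\ge b)\ge\tau\}.$$

The sets $\{c_p<\alpha_p\}$ and $\{c_p>\beta_p\}$ each have mass less than $\tau$. Since $\tau<1/2$, it follows that $\alpha_p\le\beta_p$. Let $T$ be the union of these $2d$ sets. Then $x(T)\le2d\tau$.

Call a function of $i$ a *feature* if it is a column of $A$ or a monomial of degree at most $7$ in the entries of $B_i$, including the constant $1$. There are $n+\binom{n+7}7$ features. By Carathéodory's theorem for cones, there are nonnegative weights $(x'_i)_{i\notin T}$, with at most this many nonzero, such that

$$\sum_{i\notin T}x'_if(i)=\sum_{i\notin T}x_if(i)\quad\text{for every feature }f.\tag{1}$$

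Set $x'_i=x_i$ on $T$. Then $x'$ is a strategy, and statements 1 and 2 hold.

For statement 3, fix $k$ and condition on $\boldsymbol\xi_k=\xi$. Put $\ell=k\tau$ and $\theta_{(j,l)}=\xi_j-\xi_l$. Let $\mathbf Z=\sum_{t\le k}c(\mathbf i_t)$. The response depends only on the signs, in $\{-,0,+\}$, of the coordinates of $\mathbf Z+\theta$.

By statement 2, the two conditional returns are $\mathbb E_x\phi(\mathbf Z+\theta)$ and $\mathbb E_{x'}\phi(\mathbf Z+\theta)$ for a single function $\phi:\mathbb R^d\to[0,1]$ of these signs. We set $\phi=0$ on sign patterns that no score vector produces.

**Step 2: Anti-concentration.** Put $w_p=\beta_p-\alpha_p$ and $P=\{p:w_p>0\}$. Let $Y_p(i)$ be the point of $[\alpha_p,\beta_p]$ nearest to $c_p(i)$. Outside $T$ we have $Y_p=c_p$. By (1), $Y_p$ has the same mean and variance under $x$ and $x'$. Denote them by $\mu_p$ and $D_p^2/k$.

For $p\in P$, the variable $Y_p$ takes each endpoint with probability at least $\tau$ under $x$. Hence

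$$D_p^2\ge\ell w_p^2/2.\tag{2}$$

For any two actions, $|Y_p(i)-Y_p(i')|\le\min\{|c_p(i)-c_p(i')|,\,w_p\}$. Apply Fact 1 to intervals of length $2h+w_p$. Under both $x$ and $x'$, for all $p\in P$ and $h\ge0$,

$$\Pr\big(|\mathbf Z_p+\theta_p|\le h\big)\le C\,\frac{h+w_p}{D_p}.\tag{3}$$

**Step 3: Smoothing.** Let $\eta>0$, and let $(\mathbf g_p)_{p\in P}$ be independent standard normal variables. With $e_p$ the coordinate vectors, define

$$\psi(v)=\mathbb E\,\phi\Big(v+\theta+\sum_{p\in P}\eta D_p\mathbf g_pe_p\Big).$$

The noise changes the sign of coordinate $p$ only if $|\mathbf Z_p+\theta_p|\le\eta D_p|\mathbf g_p|$. Condition on the noise and use (2) and (3). Under both strategies,

$$\big|\mathbb E\phi(\mathbf Z+\theta)-\mathbb E\psi(\mathbf Z)\big|\le Cd\,(\eta+\ell^{-1/2}).\tag{4}$$

**Step 4: Exchange.** For a vector $\delta$ supported on $P$, define

$$\|\delta\|_*^2=\sum_{p\in P}\frac{\delta_p^2}{\eta^2D_p^2}.$$

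For $i\notin T$, the vector $\delta(i)=c(i)-\mu$ is supported on $P$, because $c_p(i)=\alpha_p=\mu_p$ whenever $w_p=0$. By (2), (1), and the definition of $D_p$,

$$\|\delta(i)\|_*^2\le\frac{2d}{\eta^2\ell},\qquad\sum_{i\notin T}x'_i\|\delta(i)\|_*^2=\sum_{i\notin T}x_i\|\delta(i)\|_*^2\le\frac d{\eta^2k}.\tag{5}$$

Fix $v\in\mathbb R^d$. In the coordinates $\delta_p/(\eta D_p)$, the map $\delta\mapsto\psi(v+\mu+\delta)$ is the convolution of a $[0,1]$-valued function with a standard Gaussian density. It is smooth. By rotation invariance, its eighth derivative in any unit direction is at most the $L^1$ norm of the eighth derivative of the one-dimensional normal density. Taylor's theorem therefore gives a polynomial $R_v$ of degree at most $7$ with

$$|\psi(v+\mu+\delta)-R_v(\delta)|\le C\|\delta\|_*^8.$$

Consider $\sum_i(x_i-x'_i)\psi(v+c(i))$. The terms with $i\in T$ vanish. The function $R_v(\delta(i))$ is a polynomial of degree at most $7$ in $B_i$, so its contribution vanishes by (1). By (5),

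$$\Big|\sum_i(x_i-x'_i)\psi(v+c(i))\Big|\le C\Big(\frac{2d}{\eta^2\ell}\Big)^3\frac d{\eta^2k}.$$

Replace the $k$ draws from $x$ by draws from $x'$ one at a time. At each replacement, condition on the sum $v$ of the other $k-1$ summands. Adding these errors and using (4) gives

$$\big|\mathbb E_x\phi(\mathbf Z+\theta)-\mathbb E_{x'}\phi(\mathbf Z+\theta)\big|\le C\Big(d\eta+\frac d{\sqrt\ell}+\frac{d^4}{\eta^8\ell^3}\Big).$$

Let $\zeta=(d^4/\ell)^{1/3}$. If $\zeta>1$, statement 3 is trivial. Otherwise choose $\eta=\zeta/d$. The three terms become $\zeta$, $\zeta^{3/2}/d$, and $\zeta$. The bound is uniform in $\xi$, so averaging over the offset proves statement 3. ∎

*Proof of Lemma 3.* Let $\mathbf a_1,\dots,\mathbf a_N$ be the sampled actions. A draw from $\mathbf x''$ can be generated in two stages. With probability $1-x(T)$, draw from $x$ conditioned on the complement of $T$. Otherwise, choose a uniform index $h\in[N]$ and play $\mathbf a_h$. Generate the $k$ observations and the leader's next action in this way.

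Now modify the experiment so that a previously used index receives a fresh draw from $x$ conditioned on $T$. Averaged over the $\mathbf a_h$, the modified experiment produces $k+1$ independent draws from $x$. The two experiments differ only if an index is repeated. This has probability at most

$$\binom{k+1}2\frac{x(T)^2}N\le\frac{K^2x(T)^2}N.$$

The claim follows because the utilities lie in $[0,1]$. ∎

*Proof of Lemma 4.* The event $\mathbf k<\epsilon K$ contributes at most $\epsilon$. The strategies $x$ and $z$ are within $\gamma$ in total variation, so replacing $A^\top x$ by $A^\top z$ contributes at most $\gamma$. It remains to compare the responses for fixed $k\ge\epsilon K$ and a fixed offset.

Couple each observation $\mathbf i_t\sim z$ with $\mathbf i'_t\sim x$, independently over $t$. The two are equal, except that $(\mathbf i_t,\mathbf i'_t)=(i_0,a)$ with probability $x_a-z_a\le\gamma z_a$ for each $a\in F$.

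Fix a pair $p$, and let $\mathbf U$ be its score difference in the definition of $J_z$, including the offset and the shift. The true difference under $x$ is $\mathbf U+\mathbf R$, where

$$\mathbf R=\sum_{t\le k}\big(c_p(\mathbf i'_t)-c_p(\mathbf i_t)\big)-k\sum_i(x_i-z_i)c_p(i).$$

Define

$$w=\max_{a\in F}|c_p(a)-c_p(i_0)|,\qquad D^2=k\sum_{a\in F}z_a\big(c_p(a)-c_p(i_0)\big)^2.$$

If $F$ is empty or $w=0$, then $\mathbf R=0$ and the signs agree. Otherwise $D^2\ge\epsilon\Lambda w^2$, because $kz_a\ge\epsilon\Lambda$ on $F$.

The variable $\mathbf R$ has mean zero and variance at most $\gamma D^2$. Chebyshev's inequality gives

$$\Pr\big(|\mathbf R|>\gamma^{1/3}D\big)\le\gamma^{1/3}.$$

Since $z_{i_0}\ge1/s$, we also have

$$k\,\mathbb E\min\{(c_p(\mathbf i_1)-c_p(\mathbf i_2))^2,\,w^2\}\ge D^2/s.$$

Fact 1, applied to intervals of length $2\gamma^{1/3}D+w$, yields

$$\Pr\big(|\mathbf U|\le\gamma^{1/3}D\big)\le C\sqrt s\,\big(\gamma^{1/3}+(\epsilon\Lambda)^{-1/2}\big).$$

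Outside these two events, $\mathbf U$ and $\mathbf U+\mathbf R$ have the same sign. A union bound over the $d$ pairs completes the proof. ∎
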